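# A Tight Additive Approximation Bound for Same-day Transfers in Single and Double Rooms under Optimal Roommate Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

On a ward with single and double rooms, one minimum-weight perfect matching yields the most compatible roommates for a day, as Brandt, Büsing and Engelhardt have shown. We determine how far this result extends if, among all assignments of optimal compatibility, we want one that transfers the fewest patients. Let OPT be this number of transfers. Let $h$ be the number of single rooms plus the number of double rooms that are half occupied after the day's discharges.

One matching computation gives optimal compatibility with at most $\mathrm{OPT}+\lfloor\min\{h,\mathrm{OPT}\}/2\rfloor$ transfers. Unless P = NP, the additive error $\lfloor h/2\rfloor$ cannot be reduced in polynomial time for any fixed $h\ge2$. This holds even for absolute, bounded and weighted age difference, provided that the range of ages is unbounded. For arbitrary 0/1 scores, it is also NP-hard to achieve any constant ratio below $13/12$ for one day, or any finite ratio for two days.

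## 1 Introduction

A hospital ward is rarely planned from scratch. Most patients already have a bed when the day's admissions arrive, and moving them takes nursing time. The patient-to-room assignment problem (PRA) of Brandt, Büsing and Engelhardt [1] therefore asks for both compatible roommates and few transfers. Their main theorem treats the first objective alone: for $R$ single and double rooms, the best roommate fit of one time period can be computed in $O(R^3)$ time. To include *same-day transfers* as a subordinate objective, their dynamic algorithm uses integer programs.

One might expect a tie-breaking term in the matching weights to handle the transfers of a single period. This would work if transfers were determined by the number of separated pairs, but they are not. Suppose that four double rooms hold $\{a,b\}$, $\{c\}$, $\{d\}$, $\{e,f\}$ and that patients $x,y$ arrive. The pairings $ca,bx,de,fy$ and $ca,bd,xe,fy$ separate the same two pairs. The first needs two transfers and the second needs three.

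We show that this difference makes the problem hard, and we find the smallest additive error achievable in polynomial time. With OPT and $h$ as in the abstract, the results are as follows. All concern rooms with at most two beds and assignments of optimal fit.

- One matching computation gives at most $\mathrm{OPT}+\lfloor\min\{h,\mathrm{OPT}\}/2\rfloor$ transfers (Theorem 3).
- For every fixed $h\ge2$, it is NP-hard to guarantee fewer than $\mathrm{OPT}+\lfloor h/2\rfloor$ transfers (Theorem 7). This is the main result. It holds for the three age-difference scores of [1] if ages are unbounded. With general scores, it holds on a full ward whose previous assignment was optimal, and also on a full ward with only $h$ admissions.
- Whether $\mathrm{OPT}\le k$ can be decided in time $2^{k+o(k)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced to $o(k)$ (Theorem 4 and Corollary 8).
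- The problem is NP-hard for the age-class scores of [1] if the number of classes and $h$ are unbounded (Theorem 9).
- For arbitrary 0/1 scores, every constant ratio below $13/12$ is NP-hard to achieve. With two periods, so is every finite ratio (Theorems 10 and 11).

Section 2 discusses related work and Section 3 defines the problem. Section 4 derives a formula for the number of transfers and the two algorithms. Sections 5 and 6 contain the lower bounds, and Section 7 lists what remains open.

## 2 Literature

The closest work is [1], whose Theorem 4 ignores the previous assignment. Our graph in Section 4 is a variant of the graph used there. The same authors solve the single-period problem for single-room requests in [2], again without counting transfers. Büsing, Knust and Krabs [3] study transfers without compatibility scores. They prove that one transfer per patient suffices in double rooms, and that PRA is NP-complete in double rooms if patients are restricted to certain rooms. Our instances have no such restrictions, and a single sex suffices for all lower bounds.

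Matuschke et al. [4], Bhore et al. [5] and de Berg et al. [6] study how many edges must change to keep a perfect matching nearly optimal. Gupta et al. [7] and Chimani et al. [8] prove hardness results for choosing several consecutive matchings that should be similar. Theorem 11 is an analogue of the latter results for a fixed score and changing patients. All these papers count changed edges. For one step from a given matching, that count is linear and is minimised by a matching algorithm. We know of no earlier result on the one-step problem in which moved patients are counted.

Several of our tools have precedents. Gusfield [9] expresses the number of elements that must move between two given partitions as a vertex cover number, and the lower bound in Lemma 2 uses this idea. The mirrored networks in Lemma 5 follow Bennett's idea of undoing a computation [10]. Theorem 4 is in the spirit of colour coding [11]. The proof of Theorem 10 uses a soft version of the conflicting edge pairs studied by Darmann et al. [12].

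## 3 Problem Definition

We consider one time period with patients $\mathcal P$ and a set $\mathcal R$ of $R$ rooms with capacities $c_r\in\{1,2\}$. An assignment $z:\mathcal P\to\mathcal R$ is *feasible* if it respects the capacities and no room holds both sexes. We assume that a feasible assignment exists. The ward is *full* if $|\mathcal P|=\sum_r c_r$.

A score $w$ gives each set of at most two patients a nonnegative rational value. The roommate fit of $z$ is
$$f^w(z):=\sum_{r\in\mathcal R}w(z^{-1}(r)),$$
and $w^{\min}$ is its minimum over all feasible assignments.

The *old* patients $\mathcal P^{\rm old}\subseteq\mathcal P$ were present in the previous period, and the others are *new*. The old patients have a feasible previous assignment $z_0$. The number of transfers is
$$f^{\rm trans}(z):=|\{p\in\mathcal P^{\rm old}: z(p)\ne z_0(p)\}|.$$

**Definition 1 (RMPT).** In the *roommate problem with transfers*, we seek a feasible assignment $z$ with $f^w(z)=w^{\min}$ that minimises $f^{\rm trans}(z)$. We denote this minimum by OPT.

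This is the integer program (U\*) of [1] for one period and without single-room requests. Our algorithms also cover such requests with top priority: add a large constant to the score of a pair for each requesting patient in it.

We use the parameter
$$h:=|\{r: c_r=1\}|+|\{r: c_r=2,\ |z_0^{-1}(r)|=1\}|.$$

Let $e_p$ be the age of patient $p$, and let $e^+$ and $e^-$ be the largest and smallest age in a nonempty set $S$. Four of the scores in [1] depend on age. Their parameters are a fixed integer $\kappa\ge1$ and a fixed rational $\varepsilon>0$.

- **Absolute age difference:** $w(S)=e^+-e^-$.
- **Bounded age difference:** $w(S)=0$ if $e^+-e^-\le\kappa$, and $w(S)=1$ otherwise.
- **Weighted age difference:** $w(S)=(e^++\varepsilon)/(e^-+\varepsilon)$.
- **Age classes:** $w(S)$ is the number of values $\lceil e_p/\kappa\rceil$ with $p\in S$. In a second version, $w(S)=0$ if there is only one such value, and $w(S)=1$ otherwise.

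For these scores we set $w(\emptyset)=0$. Ages are rational numbers given in the input, with no upper bound. For a 0/1 score, we call two patients *compatible* if their pair has score 0.

## 4 Counting transfers using matchings

We construct a graph $G$ with one vertex for each patient, one *wall* for each single room, and $\sum_r c_r-|\mathcal P|$ *empty beds*. It has $2R$ vertices. Any two vertices are adjacent unless both are walls or they are patients of different sex. An edge $e$ has score $w(e\cap\mathcal P)$.

A feasible assignment *induces* a perfect matching of the same score: fill the unused places with empty beds and add to each single room its wall. Conversely, a perfect matching yields a feasible assignment. Each edge with a wall goes to that wall's room, and the other edges are distributed bijectively over the double rooms.

There are three kinds of vertices.

1. Two old patients with the same previous room form a *couple*. Let $M_0$ be the set of couples and $C$ the set of their members.
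2. The set $A$ of *anchors* consists of the walls and of the old patients who are the only old patient of their previous double room. Thus $|A|=h$.
3. All other vertices are *free*. These are the new patients, the empty beds and the old patients from single rooms.

The *home* of a patient in $C\cup A$ is their previous room, and the home of a wall is its single room. Two vertices have the same home only if they form a couple.

Let $M$ be a perfect matching. The couples in $M$ are *kept*, and the others are *broken*. Apart from the kept couples, the components of $M\cup M_0$ are alternating cycles and paths. Each path begins and ends with an edge of $M$, and its ends lie outside $C$. We call a path *locked* if both ends are anchors.

Let $b(M)$ be the number of broken couples and $\ell(M)$ the number of locked paths. For an edge $e$, let $\sigma(e)$ count the old patients in $e$ who come from a single room whose wall is not in $e$. Functions on edges are extended to matchings by summation.

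**Lemma 2.** *The minimum number of transfers among the assignments that induce $M$ is*
$$t(M):=\sigma(M)+b(M)+\ell(M).$$
*An assignment attaining it can be found in linear time.*

*Proof.* Consider an assignment that induces $M$. The patients counted by $\sigma(M)$ are transferred, and they lie outside $C\cup A$. Every broken couple has a transferred member.

A locked path with $j$ couples contains $j+1$ disjoint edges of $M$. The ends of such an edge have different homes but now share a room, so one of them is transferred. The path therefore needs at least $j+1$ transfers. Summing over all components gives the lower bound $t(M)$.

For the upper bound, leave the kept couples at home and traverse every other component. Start a path at a wall if it has one, otherwise at an anchor if it has one, and otherwise at either end. Place each edge of $M$ in the home of its first vertex, unless that vertex is free.

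There is one exception. If both ends of a path are walls, place its last edge in the home of the last wall. This edge is not the first edge, because walls are not adjacent.

Exactly one member of each broken couple is the first vertex of an edge of $M$. Hence no room is used twice. All walls are at home, so the remaining edges can be placed in the remaining rooms, which are double rooms.

Apart from the patients counted by $\sigma(M)$, we transfer at most one member of each broken couple and one further patient on each locked path. This further patient is the last vertex or, in the exceptional case, its partner in $M$. ∎

The terms $\sigma(M)$ and $b(M)$ are linear in $M$, whereas $\ell(M)$ depends on how the paths join their ends. We replace it by a linear upper bound.

**Theorem 3.** *For every RMPT instance, one minimum-weight perfect matching computation yields an assignment $z$ with $f^w(z)=w^{\min}$ and*
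$$f^{\rm trans}(z)\le \mathrm{OPT}+\left\lfloor\tfrac12\min\{h,\mathrm{OPT}\}\right\rfloor .$$
*This takes $O(R^3)$ arithmetic operations. In particular, $z$ is a $3/2$-approximation, and it is optimal if $h\le1$.*

*Proof.* Set $\tau(e):=0$ for $e\in M_0$. For all other edges, set
$$\tau(e):=\sigma(e)+\begin{cases}1&\text{if no end of $e$ is free,}\\ 1/2&\text{if one end is free and the other lies in $C$,}\\ 0&\text{otherwise.}\end{cases}$$

Consider a component of $M\cup M_0$ with $j$ broken couples, and sum $\tau-\sigma$ over its edges in $M$.

- A cycle or a path with two free ends gives $j$.
- A locked path gives $j+1$.
- A path with exactly one anchor gives $0$ if $j=0$, and $j+\frac12$ if $j\ge1$.

Hence $\tau(M)=t(M)+\mu(M)/2$, where $\mu(M)$ counts the paths with exactly one anchor and at least one couple. We have $\mu(M)\le h$ and $\mu(M)\le b(M)\le t(M)$.

Scale $w$ to integers and compute a perfect matching $M$ of minimum weight for $(2R+1)w+\tau$, using $O(R^3)$ operations [13]. Every perfect matching has $\tau$-value between $0$ and $2R$. So $M$ has score $w^{\min}$ and, subject to this, minimises $\tau$. If $M^*$ is induced by an optimal solution, then
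$$t(M)\le\tau(M)\le\tau(M^*)\le\mathrm{OPT}+\tfrac12\min\{h,\mathrm{OPT}\}.$$
Since $t(M)$ is an integer, Lemma 2 gives the required assignment. ∎

When few transfers are needed, several matching computations give the exact optimum. We use a result of Naor, Schulman and Srinivasan [14]. For $k\le n$, one can construct in time $2^kk^{O(\log k)}n^{O(1)}$ a family of binary strings of length $n$ in which every set of $k$ positions shows all $2^k$ patterns.

**Theorem 4.** *Given an RMPT instance and an integer $k$, we can find an optimal solution or conclude that $\mathrm{OPT}>k$ in time $2^{k+o(k)}$ times a polynomial in the input size.*

*Proof.* Let $L$ contain one member of each couple. Set $\tau_L(e):=0$ for $e\in M_0$, and otherwise
$$\tau_L(e):=\sigma(e)+|e\cap(C\setminus L)|+\mathbf 1[e\subseteq L\cup A].$$
Over a perfect matching $M$, the middle terms sum to $b(M)$. A locked path with $j$ couples has $j+2$ vertices of $L\cup A$ on $j+1$ edges of $M$, so one of these edges lies in $L\cup A$. Thus $\tau_L(M)\ge t(M)$ for all $L$ and $M$.

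Let $M^*$ be induced by an optimal solution, and traverse its components as in Lemma 2. Suppose that $L$ contains, from each broken couple, the member that is the first vertex of an edge of $M^*$. Then the only edges of $M^*$ inside $L\cup A$ are the last edges of locked paths. Hence $\tau_L(M^*)=\mathrm{OPT}$.

This condition concerns only $b(M^*)\le\mathrm{OPT}$ couples. Let $L$ range over the family of [14], or over all choices if there are fewer than $k$ couples. For each $L$, minimise first $w$ and then $\tau_L$ by one matching computation. If $\mathrm{OPT}\le k$, one of the resulting matchings $M$ has $t(M)=\mathrm{OPT}$. ∎

## 5 Complexity

We now show that the error $\lfloor h/2\rfloor$ in Theorem 3 is best possible. From here on, all patients have the same sex and all rooms are double rooms. Thus
$$t(M)=b(M)+\ell(M).$$
We describe $z_0$ by naming the couples and anchors, each of which has a room of its own. They fit into the ward if there are at least $h$ beds more than old patients.

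### 5.1 Evaluating a formula along one path

A *switch* is labelled with a Boolean variable $x$ and has three terminals: a *root*, a *0-branch* and a *1-branch*. Under a truth assignment $a$, it connects its root to its $a(x)$-branch. Either the root is an *entry* and both branches are *exits*, or the root is an exit and both branches are entries.

A *network* consists of switches and *cables*. Each cable leads from an exit to an entry, and the resulting directed graph on the switches is acyclic. Every terminal lies on exactly one cable, except for three that lie on none. These are an entry called the *input* and two exits called the *0-output* and the *1-output*.

Under $a$, the cables and connections form an undirected graph of maximum degree two. The network *computes* a formula $\varphi$ if, for every $a$, the component of the input is a path to the $\varphi(a)$-output.

**Lemma 5.** *For a 3-CNF formula with $m$ clauses, a network with at most $10m$ switches that computes it can be constructed in polynomial time.*

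*Proof.* A single switch computes a variable. Exchanging the names of the outputs computes the negation.

Suppose that $N$ computes $\psi$ and $N'$ computes $\chi$. Let $\bar N$ be a copy of $N$ with entries and exits exchanged, in which we keep the names of the terminals. Add three cables:

- from the 1-output of $N$ to the 1-output of $\bar N$;
- from the 0-output of $N$ to the input of $N'$;
- from the 1-output of $N'$ to the 0-output of $\bar N$.

The new input is the input of $N$. The new 1-output is the input of $\bar N$, and the new 0-output is the 0-output of $N'$. The order $N,N',\bar N$ shows that the result is acyclic.

If $\psi(a)=1$, the path crosses $N$, enters $\bar N$ at its 1-output and reaches the new 1-output. If $\psi(a)=0$, it crosses $N$ and $N'$. For $\chi(a)=0$, it then ends at the new 0-output. For $\chi(a)=1$, it enters $\bar N$ at its 0-output, which is joined to the new 1-output because $\psi(a)=0$. So the network computes $\psi\vee\chi$.

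By De Morgan's law, $\psi\wedge\chi$ can also be computed with two copies of $N$ and one of $N'$. A clause $\lambda_1\vee(\lambda_2\vee\lambda_3)$ therefore needs five switches. Adding the clauses one at a time, each in the role of $\psi$, costs at most ten switches per clause. ∎

We turn a network into patients. Every terminal is a patient, and every cable is a couple. The input and the 0-output are anchors, while the 1-output is a new patient.

A perfect matching *realises* $a$ if, in every switch with label $x$, the root is matched to the $a(x)$-branch and the other branch is matched to a free vertex that is not a terminal.

**Lemma 6.** *Suppose that the network computes $\varphi$ and that $M$ realises $a$. Then exactly $1-\varphi(a)$ locked paths contain terminals of the network.*

*Proof.* A component of $M\cup M_0$ can leave the terminals only by ending at a free vertex. A locked path that contains a terminal must therefore join the input to the 0-output. The component of the input is the path to the $\varphi(a)$-output. ∎

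### 5.2 The additive lower bound

**Theorem 7.** *Fix $h\ge2$. Given an RMPT instance with parameter $h$ and an integer $K$, it is NP-hard to distinguish between*
$$\mathrm{OPT}=K\qquad\text{and}\qquad\mathrm{OPT}\ge K+\lfloor h/2\rfloor .$$
*This holds for one sex and double rooms in each of the following cases.*

*(a) The score is the absolute, the bounded or the weighted age difference, with unbounded ages.*

*(b) The score is arbitrary, the ward is full in the previous and the current period, and the previous partition into roommates was the unique optimum of its period.*

*(c) The score is an arbitrary 0/1 score, the ward is full, and there are only $h$ new patients.*

*Hence, unless P = NP, no polynomial-time algorithm for any of these cases always achieves fit $w^{\min}$ with fewer than $\mathrm{OPT}+\lfloor h/2\rfloor$ transfers.*

*Proof.* In each case, we take $\lfloor h/2\rfloor$ disjoint copies of a construction with two anchors and at least two new patients. For odd $h$, we add an anchor that contributes nothing to $t(M)$.

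In a matching of score $w^{\min}$, roommates will always belong to the same copy, and the copies can be matched independently. Thus $t(M)$ is a sum over the copies. We give a number $K_0$ such that each copy contributes at least $K_0$, with equality possible exactly if the original instance is a yes-instance. The claim then follows with $K=\lfloor h/2\rfloor K_0$.

**(a)** We reduce from 3-SAT. Take the network of Lemma 5 for the formula $\varphi$. For a switch $S$, write $[S]$ for the sequence of its 0-branch, root and 1-branch. For a variable with switches $S_1,\dots,S_d$, form the *block*
$$\circ,\ g,\ g',\ \circ,\ [S_1],\ \circ,\ [S_2],\ \circ,\ \dots,\ [S_d],\ \circ,\ \hat g,\ \hat g',\ \circ .$$
Each $\circ$ is a different new patient, and $\{g,g'\}$ and $\{\hat g,\hat g'\}$ are two further couples, called *guards*. The positions in the block are $0,\dots,4d+6$. For odd $h$, the additional anchor forms a block of its own.

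Suppose that the whole instance has $n$ patients in $B$ blocks. All blocks have odd size, and we set $R:=(n+B)/2$. Give the patients distinct levels in $\{1,\dots,2n\}$, consecutive within each block and differing by at least two between blocks.

Call a feasible assignment *tidy* if the levels of any two roommates differ by one. A feasible assignment with $j$ pairs occupies $n-j$ rooms, so
$$j\ge n-R=(n-B)/2 .$$
A tidy assignment leaves at least one patient of each block alone. It therefore has $j=n-R$ and leaves exactly one patient of each block alone. This patient has an even position and determines the pairs of the block. Every choice of even positions is possible.

We choose the ages so that the assignments of optimal fit are exactly the tidy ones.

- For the absolute difference, level $i$ has age $i$. The fit is at least $j\ge n-R$, and it equals $n-R$ exactly for tidy assignments.
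- For the bounded difference, level $i$ has age $\kappa i$. The fit is zero exactly for tidy assignments.
- For the weighted difference, level $i$ has age $(1+\varepsilon)3^i-\varepsilon$, which has $O(n)$ bits. The fit is at least $3j+(n-2j)\ge 2n-R$, and it equals $2n-R$ exactly for tidy assignments.

Terminals of different switches never have consecutive levels. A tidy assignment therefore breaks all cables. For the block of a variable, there are three possibilities.

1. The patient at position $0$ is alone. Only the first guard is kept. Every root is paired with its 1-branch, and every 0-branch with a patient $\circ$.
2. The patient at position $4d+6$ is alone. Only the second guard is kept. Every root is paired with its 0-branch, and every 1-branch with a patient $\circ$.
3. Another patient is alone. Then $g$ is paired with position $0$ and $\hat g'$ with position $4d+6$, so both guards are broken.

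Let $K_0$ be the number of cables plus the number of variables in one copy. Each copy has at least $K_0$ broken couples. It has exactly $K_0$ if and only if the third possibility never occurs in it.

In that case, the matching realises a truth assignment $a$, and every $a$ can be obtained in this way. No guard lies on a locked path. By Lemma 6, the copy contributes $K_0+1-\varphi(a)$, as required.

**(b)** We use the same network. For each variable, arrange the patients in a cycle
$$\circ,\ [S_1],\ \circ,\ [S_2],\ \dots,\ \circ,\ [S_d].$$
For odd $h$, add an anchor and a new patient whose pair has score 0. Let $R$ be half the number of patients. In the previous period, every bed not used by $z_0$ held a patient who has since been discharged. Neighbours on a cycle have score 0, previous roommates have score 1, and all remaining pairs have score $R+1$.

In the current period, $w^{\min}=0$. A matching of score zero chooses one of the two perfect matchings of each cycle, and these correspond to the two values of the variable. It breaks all cables and realises a truth assignment $a$ in each copy. If $K_0$ is the number of cables, Lemma 6 again gives the contribution $K_0+1-\varphi(a)$.

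The previous partition has score $R$. Any other partition of that period with score at most $R$ uses only pairs of previous roommates and root–branch pairs. Its symmetric difference with the previous partition then contains a cycle that alternates between cables and root–branch pairs. Each root–branch pair joins an entry to an exit of one switch, so the cycle traverses all its cables in the same direction. This contradicts acyclicity. Hence the previous partition was the unique optimum.

**(c)** Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [15]. We may assume that there are no loops and that no arc enters an $s_i$ or leaves a $t_i$.

Make $s_1,t_2$ anchors and $s_2,t_1$ new patients. Write $s_i^{\rm out}:=s_i$ and $t_i^{\rm in}:=t_i$. Replace every other vertex $v$ by two couples $\{v^{\rm in},v'\}$ and $\{v'',v^{\rm out}\}$. The compatible pairs are $v'v''$ and $v^{\rm in}v^{\rm out}$ for these vertices, and $u^{\rm out}v^{\rm in}$ for every arc $(u,v)$. For odd $h$, add an anchor and a new patient compatible only with each other. Let $R$ be half the number of patients.

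A perfect matching of compatible pairs contains all pairs $v'v''$ and breaks all couples. In each copy, it selects one arc leaving each $s_i$ and one arc entering each $t_i$. At every other vertex, it selects either no arc, or one entering and one leaving arc.

The selected arcs thus form two disjoint paths from $\{s_1,s_2\}$ to $\{t_1,t_2\}$, and possibly some cycles. These paths correspond to the two paths of $M\cup M_0$ in the copy. There is a locked path exactly if $s_1$ is joined to $t_2$.

Conversely, disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ give a matching of score zero without a locked path. In particular, $w^{\min}>0$ identifies a no-instance in polynomial time, so we may assume that $w^{\min}=0$. The claim follows with $K_0$ equal to the number of couples in a copy. ∎

For fixed $h$, RMPT is therefore polynomially solvable if $h\le1$ and NP-hard if $h\ge2$. The reduction also shows that the exponent in Theorem 4 has the right order.

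**Corollary 8.** *Under ETH, no algorithm decides whether $\mathrm{OPT}\le k$ in time $2^{o(k)}$ times a polynomial, even for $h=2$ in cases (a) and (b) of Theorem 7.*

*Proof.* ETH implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [16]. By Lemma 5, both reductions have $K=O(m)$. ∎

### 5.3 Age classes

Age classes are the most structured type of score in [1]. Here the difficulty lies in choosing which mixed rooms to keep.

**Theorem 9.** *RMPT is NP-hard for both age-class scores on a full ward with one sex and double rooms, if the number of classes and $h$ are unbounded.*

*Proof.* Take a formula with $m$ clauses of three literals each. We first construct a graph $\Gamma=(V,E)$ with vertex capacities $\beta$.

A variable with $d$ occurrences gets a cycle of length $4d$, divided into one segment $y_1y_2y_3y_4$ per occurrence. The capacities along a segment are $(0,1,2,2)$ for a positive occurrence and $(2,1,0,2)$ for a negative one. The *literal edge* of a segment joins $y_2$ to the vertex of capacity 0. Each clause gets a vertex of capacity 2, adjacent to the vertices $y_2$ of its three occurrences. Let $U$ be the set of cycle vertices.

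We claim that the formula is satisfiable if and only if the following holds:

> (∗) There is a perfect matching $J$ of $\Gamma[U]$ such that $E\setminus J$ has an orientation with in-degree at most $\beta(v)$ at every vertex $v$.

On each cycle, $J$ contains either all edges $y_1y_2$ or all edges $y_2y_3$. Read these choices as true and false. A literal edge then lies in $J$ exactly if its literal is true. If the literal is false, this edge must point to $y_2$, which forces the clause edge at $y_2$ towards the clause. So (∗) implies that no clause has three false literals.

Conversely, choose $J$ according to a satisfying assignment. Direct the literal edges outside $J$ to $y_2$. Direct every other cycle edge outside $J$ to an end of capacity 2, which always exists and has degree 2. Direct a clause edge to $y_2$ exactly if its literal is true. This proves the claim.

Now let every vertex be an age class. Each edge $uv$ becomes a couple with one patient of class $u$ and one of class $v$. Class $v$ also has $\deg(v)$ anchors and $2\beta(v)+\mathbf 1[v\in U]$ new patients. The ward is full, so
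$$R=|U|/2+\sum_{v\in V}(\deg(v)+\beta(v))=53m .$$
The couples and anchors need only $3|E|=45m$ rooms.

The classes of odd size are those in $U$. An assignment therefore has optimal fit exactly if the mixed rooms contain one patient of each class in $U$ and no other patients. Class $v$ then fills $\deg(v)+\beta(v)$ unmixed rooms. We show that $\mathrm{OPT}\le|E|-|U|/2$ is equivalent to (∗).

In an assignment of optimal fit, the kept couples form a matching $J$ in $\Gamma[U]$. Suppose that there are at most $|E|-|U|/2$ transfers. Then $J$ is perfect, exactly one member of every broken couple moves, and no anchor moves.

Direct each broken couple towards the class of the member who stays. The mixed rooms are those of $J$. The anchors of class $v$ and the edges directed to $v$ thus account for distinct unmixed rooms of class $v$. Hence the in-degree of $v$ is at most $\beta(v)$.

Conversely, given (∗), keep the couples of $J$ at home. Reserve for class $v$ the homes of its anchors and of the edges directed to $v$. Add previously empty rooms until the class has $\deg(v)+\beta(v)$ rooms. This uses exactly $R$ rooms in total. Filling them transfers only one member of each couple in $E\setminus J$. ∎

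## 6 Bounding the approximation ratio

In Theorem 7, the gap can be small compared with OPT. We now show that a constant relative error is also unavoidable. We use the following theorem of Håstad [17]. For every fixed $0<\delta<1/4$, given $m$ equations over $\mathbb F_2$ with three variables each, it is NP-hard to distinguish whether at least $(1-\delta)m$ or at most $(1/2+\delta)m$ of them can be satisfied.

**Theorem 10.** *For arbitrary 0/1 scores, it is NP-hard to approximate RMPT within any constant factor below $13/12$. This holds for one sex and double rooms, even if the ward is full in both periods and all previous roommates are compatible.*

*Proof.* For each occurrence of a variable in an equation, create two paths of compatible pairs,
$$p^0-\alpha-p^1\qquad\text{and}\qquad q^0-\gamma-q^1 .$$
Here $\alpha$ and $\gamma$ are anchors, and $\{p^0,q^1\}$ and $\{p^1,q^0\}$ are couples. We add the following compatible pairs.

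- For each variable, join the paths $p^0,\alpha,p^1$ of its occurrences into a cycle, with one new patient between each $p^1$ and the next $p^0$.
- For each equation, add two cliques $Q^0,Q^1$ of new patients. Their sizes are $(4,3)$ if the right-hand side is 0, and $(3,4)$ if it is 1. For $i\in\{0,1\}$, join each of the equation's three patients $q^i$ to its own member of $Q^i$.
- Fill the remaining beds of the previous period with patients who have since been discharged, and make all previous roommates compatible.

There are $28m$ current patients, and we take $R=14m$. The $6m$ couples and $6m$ anchors need only $12m$ rooms.

Consider a perfect matching of compatible pairs. On the cycle of a variable, the anchors and new patients are compatible only with the patients $p^0,p^1$ of that cycle. The two groups have equal size, so the cycle is matched within itself. In particular, all $6m$ couples are broken. Moreover, there is a value $i$ such that every $\alpha$ on the cycle is matched to $p^i$. We take $i$ as the value of the variable.

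Give an occurrence the *local value* $i$ if its anchor $\gamma$ is matched to $q^i$. Then $q^{1-i}$ is matched into $Q^{1-i}$. If an equation has $s$ local values equal to 1, its cliques have $|Q^0|-s$ and $|Q^1|-3+s$ members left. These can be paired exactly if the local values satisfy the equation.

Thus $w^{\min}=0$. The matchings of score zero give all combinations of arbitrary values for the variables with local values that satisfy every equation.

Each couple lies on a path containing no other couple. This path is locked exactly if both members are matched to anchors. An occurrence therefore gives one locked path if its local value differs from the value of its variable, and none otherwise.

For fixed values of the variables, a satisfied equation needs no such difference, and a violated equation needs exactly one. By Lemma 2, OPT equals $6m$ plus the minimum number of violated equations. It is thus NP-hard to distinguish $\mathrm{OPT}\le(6+\delta)m$ from $\mathrm{OPT}\ge(13/2-\delta)m$. The ratio tends to $13/12$ as $\delta\to0$. ∎

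Finally, the ratio $3/2$ has no analogue when two periods are planned together. In that setting, $w^{\min}$ denotes the sum of the optimal fits of the two periods. The question whether it can be attained without transfers is the integer program (V) of [1].

**Theorem 11.** *For two periods and arbitrary 0/1 scores, it is NP-complete to decide whether fit $w^{\min}$ can be attained without transfers. This holds for one sex, a full ward of double rooms and no previous assignment. Hence the minimum number of transfers at optimal fit cannot be approximated within any finite ratio in polynomial time, unless P = NP.*

*Proof.* The problem is in NP because $w^{\min}$ can be computed in polynomial time. We reduce from three-dimensional matching [18]. Given disjoint sets $X,Y,Z$ of size $q$ and a list of triples from $X\times Y\times Z$, it asks for $q$ triples that cover all elements. We may assume that every element occurs in a triple. By repeating triples, we may also assume that each element of $Z$ occurs an odd number of times.

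Each triple in the list is a patient present in both periods. The elements of $X$ are patients of the first period only, and those of $Y$ are patients of the second period only. Both periods have the same even number of patients, and we let the ward be full. A triple is compatible with its element of $X$, its element of $Y$ and all triples with the same element of $Z$. No other pairs are compatible.

Consider an assignment of fit zero without transfers. Exactly $q$ triples do not share a room with another triple. Their roommates in the two periods show that they cover $X$ and $Y$. All other triples form pairs with a common element of $Z$. Since each such element occurs an odd number of times, the $q$ triples also cover $Z$.

Conversely, take $q$ covering triples. Place each with its element of $X$ and then with its element of $Y$. Pair the remaining triples according to their elements of $Z$. This gives fit zero without transfers. In particular, $w^{\min}>0$ identifies a no-instance in polynomial time, so we may assume that $w^{\min}=0$. ∎

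## 7 Conclusion

The matching approach to roommate compatibility in single and double rooms extends to same-day transfers with an additive error of at most $\lfloor h/2\rfloor$. Unless P = NP, no polynomial-time method has a smaller worst-case error for any value of $h$. The obstacle is the locked path, which costs one transfer more than the number of pairs it separates. Exact solutions remain efficiently computable when few transfers are needed.

The bound is tight in the additive sense only. For one period and arbitrary scores, the approximation threshold lies between $13/12$ and $3/2$ if P ≠ NP, and we have not determined it. Our reductions for age-based scores need an unbounded number of ages or classes, so they do not apply to a fixed range of integer ages. We have also not classified the pre/post-surgery score of [1]. Finally, cases (b) and (c) of Theorem 7 use different instances. It is open whether RMPT is polynomially solvable on a full ward of double rooms when the previous assignment was optimal and the number of admissions is bounded.

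## References

[1] T. Brandt, C. Büsing, F. Engelhardt. Combinatorial and computational insights about patient-to-room assignment under consideration of roommate compatibility. arXiv:2503.01021, 2025.

[2] T. Brandt, C. Büsing, F. Engelhardt. Structural insights and an IP-based solution method for patient-to-room assignment under consideration of single room entitlements. arXiv:2401.00221, 2024.

[3] C. Büsing, S. Knust, T. Krabs. One transfer per patient suffices: Structural insights about patient-to-room assignment. Optimization Online, 2020.

[4] J. Matuschke, U. Schmidt-Kraepelin, J. Verschae. Maintaining perfect matchings at low cost. ICALP 2019. arXiv:1811.10580.

[5] S. Bhore, A. Filtser, C. D. Tóth. Online duet between metric embeddings and minimum-weight perfect matchings. SODA 2024. arXiv:2310.14078.

[6] M. de Berg, U. Schmidt-Kraepelin, A.-O. Stef. On the stability of minimum-weight perfect matching on the line. arXiv:2607.16137, 2026.

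[7] A. Gupta, K. Talwar, U. Wieder. Changing bases: Multistage optimization for matroids and matchings. ICALP 2014. arXiv:1404.3768.

[8] M. Chimani, N. Troost, T. Wiedera. Approximating multistage matching problems. arXiv:2002.06887, 2020.

[9] D. Gusfield. Partition-distance: A problem and class of perfect graphs arising in clustering. *Information Processing Letters* 82, 2002.

[10] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development* 17, 1973.

[11] N. Alon, R. Yuster, U. Zwick. Color-coding. *Journal of the ACM* 42, 1995.

[12] A. Darmann, U. Pferschy, J. Schauer, G. J. Woeginger. Paths, trees and matchings under disjunctive constraints. *Discrete Applied Mathematics* 159, 2011.

[13] B. Korte, J. Vygen. *Combinatorial Optimization: Theory and Algorithms*. Springer, 6th edition, 2018.

[14] M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.

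[15] S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.

[16] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[17] J. Håstad. Some optimal inapproximability results. *Journal of the ACM* 48, 2001.

[18] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.
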